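\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Online Scheduling for Timely Information Downloads: The Asymptotically Optimal Randomized Ratio Is $1.4293\ldots$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a mobile device that refreshes its information over an ON/OFF channel. The device pays a fixed cost $c$ per download and pays the \textit{age of information} in every slot. It sees the present channel state, but knows neither the future states nor the running time. Tseng and Hsu gave a randomized online scheduling algorithm whose competitive ratio tends to at most $e/(e-1)\approx1.58$ as $c$ grows with the running time fixed. We devise a randomized online scheduling algorithm whose expected total cost is at most $\rho=1.4293\ldots$ times the offline minimum, for \textit{every} value of $c$, every running time, and every connectivity pattern fixed in advance. The constant $\rho$ is given by an explicit two-variable minimization. We also show that every randomized online algorithm has competitive ratio at least $\rho-O(1/\sqrt c)$, where, as in the original problem, no additive constant is allowed. Thus $\rho$ is exactly the best ratio that holds for all $c$, and it is the limit of the optimal ratio as $c$ tends to infinity.
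\end{abstract}

\section{Introduction}
Navigation, parking, and monitoring applications act on local copies of information that keeps changing at a remote source. The \textit{age of information} \cite{kaul}, which is the time since the local copy was generated, measures how stale such a copy is. A mobile device can lower the age by downloading more often, but each download draws on its battery.

Mobility makes this tradeoff difficult. A device that skips a download may lose its connection for a long time, and a device that downloads may find that the application closes in the next slot. Tseng and Hsu \cite{tseng} formulated the tradeoff as an online problem with arbitrary connectivity and unknown running time. They proposed a randomized algorithm with asymptotic competitive ratio $e/(e-1)$ and remarked that this ratio is asymptotically optimal. In this paper, we show that the asymptotically optimal ratio is smaller, and we determine it exactly.

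\subsection{Contributions}
We work in the model of \cite{tseng}, with a linear age cost, a constant downloading cost $c$, an oblivious adversary, and no additive constant in the competitive ratio. For the constant $\rho=1.4293\ldots$ defined in Eq.~(\ref{eq:rho}), we prove two results.
\begin{itemize}
\item There is a $\rho$-competitive randomized online scheduling algorithm for every $c>0$ (Theorem~\ref{thm:upper}). The guarantee involves no limit and holds for all running times.
\item No randomized online scheduling algorithm has a ratio below $\rho-O(1/\sqrt c)$ (Theorem~\ref{thm:lower}).
\end{itemize}
The algorithm tracks the probability distribution of its own age. We identify a set of \textit{safe} distributions, from which a disconnection of any length can be absorbed. After a short initial wait, the algorithm downloads with the least probability that keeps its distribution safe.

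\subsection{Related works}
The closest work is \cite{tseng}. Its bound on the ratio contains the term $T(T+1)/(2c)$, where $T$ is the running time, so the limit $e/(e-1)$ is not uniform in $T$. Liu \textit{et al.} \cite{liu} pointed out the restrictive asymptotic regime and gave a deterministic $3$-competitive algorithm without that restriction. Hsu \cite{hsu} obtained a ratio approaching $e/(e-1)$ in a broadcast model where delivery is possible in every slot. Hsu and Tseng \cite{hsutseng} allowed varying age increments, varying update costs, and intermittent update opportunities; their asymptotic ratio is again $e/(e-1)$ when the update cost is constant. Adversarial channels without downloading costs were studied in \cite{banerjee}, and age plus transmission cost under stochastic arrivals in \cite{saurav}.

The constant $e/(e-1)$ comes from the TCP-ACK problem \cite{dooly}, for which it is the optimal randomized ratio \cite{karlin,seiden}. We borrow three ideas from earlier work. Rounding a fractional schedule with one random number is taken from \cite{buchbinder,tseng}. Comparing costs between consecutive offline downloads, without a dual solution, is also done in \cite{hsutseng}. Doing just enough to guard against the worst continuation is the threat-based principle of \cite{elyaniv}. The safe distributions, their analysis, and the matching lower bound are, to our knowledge, new.

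\section{System overview}
This section recalls the model of \cite{tseng} and defines the constant $\rho$.

\subsection{Network model}
The application runs in slots $n=1,\dots,T$. Slot $n$ is ON, written $s(n)=1$, if the device can reach an access point, and is OFF, written $s(n)=0$, otherwise. The \textit{connectivity pattern} $\mathbf s=(s(1),\dots,s(T))$ is arbitrary. Let $d(n)=1$ if the device downloads in slot $n$, and $d(n)=0$ if not. A download in an OFF slot is useless, so we assume that none is attempted. An \textit{online} scheduling algorithm chooses $d(n)$ from $c$, the states $s(1),\dots,s(n)$, and its own random choices. It does not know $T$. An \textit{offline} algorithm knows all of $\mathbf s$.

\subsection{Age model}
The age at the end of slot $n$ is $a(n)=0$ if the device downloads in that slot, and $a(n)=a(n-1)+1$ otherwise. Initially $a(0)=0$.

\subsection{Problem formulation}
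The total cost of a scheduling algorithm $\pi$ is
\[
J(\mathbf s,\pi)=\sum_{n=1}^T\bigl(c\,d(n)+a(n)\bigr),
\]
and $OPT(\mathbf s)$ is its minimum over all offline algorithms.

\begin{define}
A randomized online algorithm $\pi$ is \textbf{$\boldsymbol\gamma$-competitive} if $\mathbb E[J(\mathbf s,\pi)]\le\gamma\cdot OPT(\mathbf s)$ for every fixed pattern $\mathbf s$ of any length. By $\gamma^*(c)$ we denote the infimum of the achievable values of $\gamma$.
\end{define}

To state the results, let
\begin{equation}\label{eq:kappa}
\kappa=\min_{z>1/\sqrt2}\frac{z(1+z^2)}{2z^2-1}=1.381745\ldots.
\end{equation}
The derivative vanishes where $2z^4-5z^2-1=0$, so the minimum is attained at $z_0=\frac12\sqrt{5+\sqrt{33}}=1.6389\ldots$. Define
\begin{equation}\label{eq:rho}
f(t,y)=t^2+\frac{1+y^2}{2ty}+\frac{t^3+\kappa}{2ty(t+y)},\qquad
\frac1\eps=\min_{t\ge0.7,\ y\ge1}f(t,y),\qquad \rho=1+\eps,\qquad \alpha=\kappa\eps .
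\end{equation}
This minimum exists because $f\to\infty$ as $t+y\to\infty$ in the region.

\begin{lemma}\label{lem:const}
We have $0.4293<\eps<0.4294$ and $0.5931<\alpha<0.5934$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}
We use these bounds throughout without further comment. Decimals without trailing dots are exact numbers.

\section{Fractional formulation}
Small values of $c$ are easy and are handled in Theorem~\ref{thm:upper}; until then we assume $c\ge1.2$. Section~\ref{sec:rescale} expresses the expected cost in terms of the age distribution, and Section~\ref{sec:safe} introduces the distributions that our algorithm maintains. We write $x_+=\max(x,0)$.

\subsection{Rescaled system}\label{sec:rescale}
Let $h\in(0,1]$ solve $2ch^2=1+1.4h$, and put $g=\sqrt{1+1.4h}$. We place slot $n$ at \textit{time} $nh$, measure ages in the same unit, and let $X=(T+1)h$. A schedule with $k$ downloads cuts $[0,X]$ into intervals of lengths $x_0,\dots,x_k$. An interval of length $x$ has age cost $\frac12\frac xh(\frac xh-1)$. Hence the total cost $J$ of the schedule satisfies
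\begin{equation}\label{eq:scaled}
2h^2J=g^2k+\sum_{i=0}^kx_i^2-hX.
\end{equation}
Note that $\sum_i x_i^2$ is twice the integral of the age, if the age grows continuously between downloads.

We describe an age distribution by the function $M:[0,1]\to[0,\infty)$, where $M(r)$ is the integral of the quantile function over $[0,r]$. In words, $M(r)$ is the total age carried by the youngest mass $r$. The function $M$ is convex and nondecreasing, $M(0)=0$, and $A=M(1)$ is the mean age. In particular, $M(r)\le rA$.

The ON times cut $[0,X]$ into \textit{gaps}, each of length at least $h$. Every gap except the final one ends at an ON time. A \textit{fractional schedule} chooses a mass $q_t\in[0,1]$ at each ON time $t$ and resets the \textit{oldest} mass $q_t$ to age zero. A gap of length $y$ that ends with mass $q$ therefore changes $M$ into
\begin{equation}\label{eq:update}
M^{y,q}(r)=M\bigl((r-q)_+\bigr)+y\,(r-q)_+ .
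\end{equation}
If the mean age at the start of this gap is $A$, we define the \textit{charge} of the gap as
\begin{equation}\label{eq:charge}
2Ay+y^2+g^2q+\eps hy,
\end{equation}
with $q=0$ for the final gap. The first three terms are the rescaled age and downloading costs. The last term will compensate for the term $-hX$ in Eq.~(\ref{eq:scaled}).

Let $C(t)$ be the total charge of the gaps up to time $t$. Let $F(t)$ and $P(t)$ be the sums of $2Ay+y^2+q$ and of $q$, respectively, over the same gaps. Then
\begin{equation}\label{eq:CF}
C(t)=F(t)+h\bigl(1.4P(t)+\eps t\bigr).
\end{equation}

\subsection{Safe distributions}\label{sec:safe}
For $A\ge0$ and $z>0$, let
\[
r_A(z)=2Az-\eps(1+z^2).
\]

\begin{define}
A distribution $M$ with mean $A$ is \textbf{safe} if $A\le\alpha$ and
\begin{equation}\label{eq:safe}
z\,r_A(z)+M\bigl(r_A(z)\bigr)\le\alpha\quad\text{for all $z>0$ with $r_A(z)>0$.}
\end{equation}
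\end{define}

The condition is well defined, because $A\le\alpha$ and Eq.~(\ref{eq:kappa}) give
\begin{equation}\label{eq:rbound}
r_A(z)\le\eps(\kappa^2-1)<0.4,\qquad z\,r_A(z)\le\eps\bigl(2\kappa z^2-z(1+z^2)\bigr)\le\alpha .
\end{equation}

To see the idea, neglect $h$ and suppose that the offline algorithm downloads just before a gap of length $z$. It pays $1+z^2$, while we pay $2Az+z^2+q$. We stay within the factor $\rho$ exactly when $1-q\ge r_A(z)$. Eq.~(\ref{eq:safe}) says that this budget suffices to bring the mean age back to at most $\alpha$.

If $M$ is safe, then so is every distribution $\widetilde M$ with $\widetilde M\le M$ pointwise. The next lemma gives three more properties.

\begin{lemma}\label{lem:safe}
Let $M$ have mean $A\le\alpha$.
\begin{enumerate}
\item[(a)] If $M(0.4)=0$, then $M$ is safe.
\item[(b)] If $A\le0.56$, then $M$ is safe.
\item[(c)] If $M$ is not safe, then there is a $z\in[1.3,1.64]$ such that $r=r_A(z)$ satisfies $0.265<r<0.4$ and $zr+M(r)>\alpha$.
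\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

\section{Online scheduling algorithm design}
We present a fractional algorithm in Section~\ref{sec:frac}, analyze it in Section~\ref{sec:analysis}, and round it without loss in Section~\ref{sec:round}.

\subsection{Fractional algorithm}\label{sec:frac}
Alg.~\ref{alg:frac} idles up to time $0.61$. At each later ON time it uses the least mass that leaves a safe distribution. This least mass exists: the mass $q=1$ leaves a safe distribution, and safety is a closed condition on $q$. The algorithm uses no future information.

\begin{algorithm}[t]
$M\leftarrow0$; $b\leftarrow0$\tcp*[r]{$b$ is the start of the present gap.}
\ForEach{ON time $t$, in increasing order}{
 \eIf{$t\le0.61$}{$q_t\leftarrow0$\;}{$q_t\leftarrow\min\{q\in[0,1]: M^{t-b,q}\text{ is safe}\}$\;}
 $M\leftarrow M^{t-b,q_t}$; $b\leftarrow t$\;
}
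\caption{Fractional algorithm.}\label{alg:frac}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg:frac}}\label{sec:analysis}
We treat separately the time after the first offline download and the time before it. For the former, we start by bounding the mass used in one gap.

\begin{lemma}\label{lem:mass}
Let $M$ have mean $A$, let $y>0$, and let $q$ be the least mass for which $M^{y,q}$ is safe.
\begin{enumerate}
\item[(a)] If $M$ is safe and $y\le1.6$, then $q\le y/(y+0.6)$.
\item[(b)] If $y\ge1$, then $1-q\ge\alpha/(A+y)$. If, in addition, $M$ is safe, then $1-q\ge r_A(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mass}.
\end{proof}

Define $\varphi(y)=2gy$ for $0\le y\le g$, and $\varphi(y)=g^2+y^2$ for $y\ge g$. This function is convex and vanishes at zero, so it is superadditive. Moreover, $\varphi(y)\le g^2+y^2$ for all $y\ge0$.

\begin{lemma}\label{lem:gap}
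Under Alg.~\ref{alg:frac}, consider a gap of length $y$ that starts at time $b$.
\begin{enumerate}
\item[(a)] If the gap starts with a safe distribution and ends at an ON time after $0.61$, then its charge is at most $\rho\varphi(y)$.
\item[(b)] If it is the final gap, then its charge is at most $\rho\varphi(y)-1.6h$.
\item[(c)] If $b\le0.61$ and the gap ends at an ON time after $0.61$, then $C(b+y)\le\rho b^2+\rho\varphi(y)+1.6h$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

Next, we compare Alg.~\ref{alg:frac} with a schedule that has not yet downloaded. The following lemma is where the exact value of $\rho$ is needed.

\begin{lemma}\label{lem:start}
Under Alg.~\ref{alg:frac}, $F(t)\le\rho t^2$ at every ON time $t$ with $P(t)\le1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:start}.
\end{proof}

\begin{lemma}\label{lem:prefix}
Under Alg.~\ref{alg:frac}, $C(t)\le\rho t^2+1.6h$ at every ON time $t$. Moreover, $C(X)\le\rho X^2$.
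\end{lemma}
\begin{proof}
See Appendix~\ref{app:prefix}.
\end{proof}

The surplus $1.6h$ in Lemma~\ref{lem:prefix} is repaid by the final gap, which leads to the following bound.

\begin{theorem}\label{thm:frac}
Let $c\ge1.2$. For every connectivity pattern and every offline schedule, with interval lengths $x_0,\dots,x_k$, the total charge of Alg.~\ref{alg:frac} satisfies
\[
C(X)\le\rho\Bigl(g^2k+\sum_{i=0}^kx_i^2\Bigr).
\]
\end{theorem}
\begin{proof}
For $k=0$, this is Lemma~\ref{lem:prefix}. Let $k\ge1$. For an ON time $b$, put $L(b)=b^2+\sum\varphi(y)$, where the sum is over the lengths of the gaps after $b$. Each offline interval is a union of gaps, so
\[
g^2k+\sum_{i=0}^kx_i^2\ge x_0^2+\sum_{i=1}^k\varphi(x_i)\ge L(x_0).
\]
If $x_0>0.61$, every gap after $x_0$ starts with a safe distribution. Lemma~\ref{lem:prefix} at time $x_0$ and Lemma~\ref{lem:gap}(a),(b) then give $C(X)\le\rho L(x_0)$.

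If $x_0\le0.61$, let $b$ be the last ON time not exceeding $0.61$. Since $\varphi(y)\ge2y$ and $2(b-x_0)\ge b^2-x_0^2$, we have $L(x_0)\ge L(b)$. If the gap starting at $b$ is final, apply Lemma~\ref{lem:prefix} at time $b$ and Lemma~\ref{lem:gap}(b). Otherwise, apply Lemma~\ref{lem:gap}(c) to that gap and Lemma~\ref{lem:gap}(a),(b) to the later ones. In both cases $C(X)\le\rho L(b)$.
\end{proof}

\subsection{Randomized online scheduling algorithm}\label{sec:round}
Alg.~\ref{alg:rand} applies the rounding of \cite{buchbinder,tseng} to the masses computed by Alg.~\ref{alg:frac}.

\begin{algorithm}[t]
\eIf{$c<1.2$}{Download in every ON slot\;}{
 Draw $U$ uniformly from $[0,1)$; $Q\leftarrow0$\;
 \ForEach{ON time $t$, in increasing order}{
  Obtain $q_t$ from Alg.~\ref{alg:frac}\;
  Download if and only if $[Q,Q+q_t)$ contains a point of $U+\mathbb Z$\;
  $Q\leftarrow Q+q_t$\;
 }
}
\caption{Randomized online scheduling algorithm.}\label{alg:rand}
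\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $c>0$, Alg.~\ref{alg:rand} is $\rho$-competitive. That is, its expected total cost is at most $\rho\cdot OPT(\mathbf s)$ for every running time $T$ and every connectivity pattern $\mathbf s$.
\end{theorem}
\begin{proof}
Let $c<1.2$. In an ON slot the algorithm pays $c$, and any schedule pays at least $\min(c,1)$. In an OFF slot the algorithm has the least possible age. The ratio is thus at most $1.2<\rho$.

Let $c\ge1.2$. The algorithm downloads at ON time $t$ with probability $q_t$. For ON times $v\le t$, it makes no download in $[v,t]$ with probability $(1-\sum_{v\le u\le t}q_u)_+$. In the fractional schedule, the mass that is not reset in $[v,t]$ has the same value. Indeed, this mass is the oldest, so it changes from $w$ to $(w-q_u)_+$ at each ON time $u\ge v$. Hence the age of Alg.~\ref{alg:rand} has exactly the distribution maintained by Alg.~\ref{alg:frac}. By Eqs.~(\ref{eq:scaled}) and (\ref{eq:charge}),
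\[
2h^2\,\mathbb E[J]=C(X)-\eps hX-hX=C(X)-\rho hX .
\]
Theorem~\ref{thm:frac}, applied to an optimal offline schedule, and Eq.~(\ref{eq:scaled}) bound the right side by $2h^2\rho\cdot OPT(\mathbf s)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} shows that the remark in \cite{tseng} on the asymptotic optimality of $e/(e-1)$ does not hold in this model. That remark rests on the lower bound for TCP-ACK, in which the adversary chooses the packet arrivals. Under linear aging, exactly one virtual packet arrives in every slot. There is no conflict with the lower bound of \cite{hsutseng}, whose model lets the adversary choose the age increments.
\end{remark}

\section{Optimality of the competitive ratio}
We now show that the constant $\rho$ cannot be lowered. It suffices to use the prefixes of one pattern with isolated ON slots.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ such that $\gamma^*(c)\ge\rho-K/\sqrt c$ for all $c\ge1$. Consequently,
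\[
\sup_{c>0}\gamma^*(c)=\lim_{c\to\infty}\gamma^*(c)=\rho=1.4293\ldots.
\]
\end{theorem}
\begin{proof}
Consider a $\gamma$-competitive algorithm. We may assume $1\le\gamma\le2$. Put $\eta=\gamma-1$, $\beta=\kappa\eta$, and $\delta=1/\sqrt{2c}$. All constants implied by $O(\cdot)$ below are absolute.

Let $(t,y)$ attain the minimum in Eq.~(\ref{eq:rho}). Then $t+y\ge1.7>z_0$ and $2ty>1$. Set $y_1=t$, $y_2=y$, and $y_j=z_0$ for $j\ge3$. Let the $j$-th ON slot be slot $\sum_{i\le j}\lceil y_i/\delta\rceil$, and let $\mathbf s_j$ be the pattern that ends with this slot. The algorithm does not know $T$, so it behaves in the same way on the common part of these patterns. Let $q_j$ be its probability of downloading in the $j$-th ON slot. Let $A_j$ be $\delta$ times its expected age at the end of that slot, with $A_0=0$. Then
\begin{equation}\label{eq:lbA}
(1-q_j)y_j\le A_j=O(j).
\end{equation}

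Divide all costs by $c$. Extending $\mathbf s_{j-1}$ to $\mathbf s_j$ adds $2A_{j-1}y_j+y_j^2+q_j+O(j\delta)$ to the expected cost of the algorithm. On $\mathbf s_j$, compare with the schedule that downloads in the first $j-1$ ON slots. Its cost is $t^2+O(\delta)$ for $j=1$, and increases by $1+y_j^2+O(\delta)$ from $j-1$ to $j$. Let $S_j$ be $\gamma$ times this cost minus the expected cost of the algorithm on $\mathbf s_j$. Competitiveness gives $S_j\ge0$, and
\begin{align}
S_1&=\eta t^2-q_1+O(\delta),\label{eq:S1}\\
S_j&=S_{j-1}+\eta(1+y_j^2)+(1-q_j)-2A_{j-1}y_j+O(j\delta),\qquad j\ge2.\label{eq:Sj}
\end{align}

First, consider $j\ge3$. Let $V_j=S_j-(A_j-\beta)/z_0$. By Eq.~(\ref{eq:kappa}), $\eta(1+z_0^2)=2z_0\beta-\beta/z_0$. Eqs.~(\ref{eq:lbA}) and (\ref{eq:Sj}) therefore give
\[
V_j\le S_{j-1}-2z_0(A_{j-1}-\beta)+O(j\delta)\le2z_0^2V_{j-1}+O(j\delta),
\]
where the last step uses $S_{j-1}\ge0$ and $2z_0^2>1$. Iterating, we get $(2z_0^2)^{2-j}V_j\le V_2+O(\delta)$. Since $V_j\ge-O(j)$, letting $j\to\infty$ yields $V_2\ge-O(\delta)$. Together with $S_2\ge0$ and $t+y>z_0$, this implies
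\begin{equation}\label{eq:S2}
S_2\ge\frac{A_2-\beta}{t+y}-O(\delta).
\end{equation}

Second, consider the first two ON slots. A download in the second one removes a rescaled age of at most $t+y+2\delta$. Hence
\[
A_2\ge A_1+y-q_2(t+y)-2\delta\ge(1-q_2)(t+y)-q_1t-2\delta .
\]
Use this to bound $1-q_2$ in Eq.~(\ref{eq:Sj}) for $j=2$, and apply Eq.~(\ref{eq:S2}) and $A_1\ge(1-q_1)t$. We obtain
\[
S_1+\eta(1+y^2)+\frac{q_1t+\beta}{t+y}+2q_1ty\ge2ty-O(\delta).
\]
Now substitute $q_1=\eta t^2-S_1+O(\delta)$ from Eq.~(\ref{eq:S1}). The coefficient of $S_1$ becomes $1-2ty-t/(t+y)<0$, so that term can be dropped. What remains is $2ty\,\eta f(t,y)\ge2ty-O(\delta)$, that is, $\eta\ge\eps-O(\delta)$. The second claim follows by combining this bound with Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}
For timely downloads over an arbitrary ON/OFF channel, with linear age cost and constant downloading cost, the best randomized competitive ratio valid for all $c$ is $\rho=1.4293\ldots$. It is achieved by keeping the age distribution safe, and it cannot be improved as $c$ tends to infinity. We have not determined $\gamma^*(c)$ exactly for each finite $c$. The best ratios when an additive constant is allowed, or when the age cost is non-linear, are also outside our results.

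\appendices

\section{Proof of Lemma~\ref{lem:const}}\label{app:const}
Direct evaluation gives $f(0.846,1.54)=2.329297\ldots<2.3293$, so $\eps>0.4293$.

For the other direction, we show that $f\ge2.329$ when $t\ge0.7$ and $y\ge1$. The function $(t^3+\kappa)/(t+y)$ is jointly convex, being the square of the positive convex function $\sqrt{t^3+\kappa}$ divided by a positive linear function. Its tangent plane at $(0.846,1.54)$, with coefficients rounded down, gives
\[
\frac{t^3+\kappa}{t+y}\ge0.9044+0.5508t-0.3491y .
\]
With $p=2.329t-t^3+0.17455$, it follows that
\[
2ty\bigl(f(t,y)-2.329\bigr)\ge y^2-2py+1.9044+0.5508t .
\]
It thus suffices to show $p\le\sqrt{1.9044+0.5508t}$. Put $x=t-0.846\ge-0.146$. Expanding the cube,
\[
p\le1.5394+0.181852x-2x^2 .
\]
Using $\sqrt{1+w}\ge1+w/2-w^2/2$ for $w\ge-1$, we also have
\[
\sqrt{1.9044+0.5508t}\ge\sqrt{1.5396^2+0.5508x}\ge1.5396+\frac{0.5508}{3.0792}\,x-0.1x^2 .
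\]
The second bound exceeds the first by at least $0.0002-0.003|x|+1.9x^2>0$. Hence $\eps\le1/2.329<0.4294$. The bounds on $\alpha=\kappa\eps$ follow.

\section{Proof of Lemma~\ref{lem:safe}}\label{app:safe}
Part (a) follows from Eq.~(\ref{eq:rbound}).

For part (b), use $1/x\ge1-x/4$ and maximize the resulting quadratic in $z$. For all $b\ge0$ and $z>0$, this gives
\begin{equation}\label{eq:Lambda}
r_b(z)-\frac{\alpha}{b+z}\le\Lambda(b):=\frac{(2b+\alpha/4)^2}{4\eps}-\Bigl(\eps+\alpha\bigl(1-\tfrac b4\bigr)\Bigr).
\end{equation}
We have $\Lambda(0.56)<0.9369-0.9393<0$. So if $A\le0.56$ and $r=r_A(z)>0$, then $zr+M(r)\le(z+0.56)\,r_{0.56}(z)\le\alpha$.

For later use, note that $\Lambda(0.61)<1.0904-0.9319<0.1597<0.61^2\eps$. The function $\Lambda(b)-\eps b^2$ is increasing for $b\ge0$, so
\begin{equation}\label{eq:Lambda2}
\Lambda(b)<\eps b^2\qquad\text{for }0\le b\le0.61 .
\end{equation}

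For part (c), take a $z$ that violates Eq.~(\ref{eq:safe}). By part (b), $A>0.56$, so the maximizer $A/\eps$ of $r_A$ lies in $(1.3,\kappa]$. If $z<1.3$, moving $z$ to $1.3$ increases both $r_A(z)$ and $zr_A(z)$. If $z>1.64$, moving it to $1.64$ does the same, because
\[
\bigl(zr_A(z)\bigr)'\le\eps(4\kappa z-1-3z^2)<0\qquad\text{for }z\ge1.64 .
\]
So we may take $z\in[1.3,1.64]$. Finally, $\alpha<zr+M(r)\le(1.64+\alpha)r$ gives $r>0.265$, and Eq.~(\ref{eq:rbound}) gives $r<0.4$.

\section{Proof of Lemma~\ref{lem:mass}}\label{app:mass}
We begin with part (b). Suppose that $w\in[0,0.6]$ and $yw+M(w)\le\alpha$. Then $M^{y,1-w}$ has mean at most $\alpha$ and vanishes at $0.4$. It is safe by Lemma~\ref{lem:safe}(a), so $1-q\ge w$. For $y\ge1$, we can take $w=\alpha/(A+y)$. If $M$ is safe and $r_A(y)>0$, we can also take $w=r_A(y)$.

For part (a), we may assume $A\ge0.56$. Otherwise, add a constant to all ages so that the mean becomes $0.56$; this keeps $M$ safe and can only increase $M^{y,q}$. From now on, let $q=y/(y+0.6)$ and $\widetilde M=M^{y,q}$. We must show that $\widetilde M$ is safe. Since $y(1-q)=0.6q$, its mean is
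\[
\widetilde A=M(1-q)+0.6q .
\]

First, we show that $\widetilde A\le\alpha$. If $A\le0.57$, then $M(0.27)\le0.27A<0.155$. If $A>0.57$, then $r_A(1.5)>0.31$, and Eq.~(\ref{eq:safe}) gives $M(0.27)\le\alpha-1.5\cdot0.31<0.155$. Thus the convex function $M(w)+0.6(1-w)$ is at most $\alpha$ both at $w=0.27$ and at $w=1$. As $y\le1.6$ implies $1-q\ge0.27$, the claim follows.

Second, suppose that $\widetilde M$ is not safe. Take $z\in[1.3,1.64]$ and $\widetilde r=r_{\widetilde A}(z)\in(0.265,0.4)$ from Lemma~\ref{lem:safe}(c). Since $z\widetilde r\le\alpha$, we have $\widetilde M(\widetilde r)>0$, and hence $q<\widetilde r<0.4$. Let $r=r_A(z)<0.4$. From $\widetilde A\le(1-q)A+0.6q\le A+0.04q$, we get
\[
\widetilde r-r=2z(\widetilde A-A)\le0.1312\,q .
\]
Therefore $r>0.21$ and $0<\widetilde r-q\le r$. Put $\sigma=M(r)/r\in[0,A]$. The safety of $M$ gives $(z+\sigma)r\le\alpha$. Since $1-q>r$, the convexity of $M$ gives
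\[
M(\widetilde r-q)\le\sigma(\widetilde r-q),\qquad M(1-q)\le A-q\,\frac{A-\sigma r}{1-r}.
\]
The second inequality and $r/(1-r)>0.26$ imply
\[
\widetilde A-A\le q\Bigl(0.6-A-\frac r{1-r}(A-\sigma)\Bigr)\le q\bigl(0.04-0.26(A-\sigma)\bigr).
\]
Moreover, $y(\widetilde r-q)\le y(1-q)\widetilde r\le0.24q$. Combining these bounds,
\begin{align*}
z\widetilde r+\widetilde M(\widetilde r)&\le(z+\sigma)\widetilde r-\sigma q+0.24q\\
&=(z+\sigma)r+2z(z+\sigma)(\widetilde A-A)-\sigma q+0.24q\\
&\le\alpha+q\bigl[0.08z(z+\sigma)-0.52z(z+\sigma)(A-\sigma)-\sigma+0.24\bigr].
\end{align*}
For $z\in[1.3,1.64]$, we have $0.08z(z+\sigma)\le0.216+0.14\sigma$ and $0.52z(z+\sigma)\ge0.87$. The bracket is thus at most $0.456+0.01\sigma-0.87A\le0.456-0.86A<0$. This contradicts the choice of $z$.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
Since $0<h\le1$, we have $1<g<1.55$ and
\begin{equation}\label{eq:elem}
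2g\ge2+h,\qquad \frac{g^2}{h+0.6}\le\frac53,\qquad 2\alpha+\frac53<2\rho .
\end{equation}
Let $A$ be the mean age at time $b$, and let $E$ be the charge of the gap minus $\rho\varphi(y)$. For $y\ge g$, Eq.~(\ref{eq:charge}) gives
\begin{equation}\label{eq:E}
E=r_A(y)+\eps h(y-1.4)-g^2(1-q).
\end{equation}

\textit{Part (a).} We show $E\le0$ in three cases.
\begin{enumerate}
\item Let $h\le y\le g$. By Lemma~\ref{lem:mass}(a), it suffices to prove
\begin{equation}\label{eq:short}
2\alpha+y+\frac{g^2}{y+0.6}+\eps h\le2\rho g .
\end{equation}
The left side is convex in $y$, so we check the endpoints using Eq.~(\ref{eq:elem}). At $y=h$, it is at most $2\alpha+\frac53+\rho h\le\rho(2+h)\le2\rho g$. At $y=g$, we have $g^2/(g+0.6)\le g-0.375$, so it is at most $2g+0.812+\eps h\le2g+\eps(2+h)\le2\rho g$.

\item Let $g\le y\le2.1$. By Lemma~\ref{lem:mass}(b), $r_A(y)\le1-q$ and
\[
\eps(y-1.4)<0.301<\frac{1.4\alpha}{\alpha+2.1}\le1.4(1-q).
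\]
Since $g^2=1+1.4h$, Eq.~(\ref{eq:E}) gives $E\le0$.

\item Let $y\ge2.1$. Lemma~\ref{lem:mass}(b) and $1/x\ge2/3-x/9$ give $1-q\ge\alpha/(\alpha+y)\ge\alpha(0.6-y/9)$. Hence
\[
E/\eps\le2\kappa y-1-y^2+h(y-1.4)-(1+1.4h)\kappa(0.6-y/9).
\]
The right side is affine in $h$. At $h=0$, it is at most $-y^2+2.92y-1.82$, which is negative for $y\ge2.1$. At $h=1$, it is at most $-y^2+4.14y-4.38$, which is always negative.
\end{enumerate}

\textit{Part (b).} Either $b\le0.61$ or the distribution at time $b$ is safe, so $A\le0.61$. For $y\ge g$,
\[
-E\ge\rho g^2+\eps y^2-(1.22+\eps h)y\ge\rho g^2-\frac{(1.22+\eps h)^2}{4\eps}\ge0.56+1.39h-0.11h^2\ge1.6h .
\]
For $h\le y\le g$, we have $-E\ge y(2\rho g-1.22-y-\eps h)$, and this bound is concave in $y$. At $y=g$, it is at least $1.6h$ by the preceding display. At $y=h$, it is at least $h(2\rho-1.22)\ge1.6h$ by Eq.~(\ref{eq:elem}).

\textit{Part (c).} No mass is used up to time $b$. So the age at time $b$ equals $b$, and $C(b)=b^2+\eps hb$. Since $1.6-\eps b>1.33$, it suffices to show
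\begin{equation}\label{eq:goalc}
E\le\eps b^2+1.33h .
\end{equation}
For $b\le0.56$, this follows from part (a). Let $b>0.56$, so that $\eps b^2>0.13$.

If $y\le g$, view the age $b+y$ as the safe age $0.56$ followed by a gap of length $y+b-0.56\le y+0.05<1.6$. Lemma~\ref{lem:mass}(a) then gives $q\le y/(y+0.6)+1/12$. By Eq.~(\ref{eq:short}),
\[
E\le2(0.61-\alpha)y+g^2/12\le0.12g^2\le0.12+0.17h,
\]
which implies Eq.~(\ref{eq:goalc}).

If $y>g$, Lemma~\ref{lem:mass}(b) and Eq.~(\ref{eq:E}) give $E\le r_b(y)-\alpha/(b+y)+\eps h(y-1.4)$. For fixed $b$ and $y$, this bound is affine in $h$. At $h=0$, it is below $\eps b^2$ by Eqs.~(\ref{eq:Lambda}) and (\ref{eq:Lambda2}). At $h=1$, it is at most $(1.22+\eps)^2/(4\eps)-2.4\eps<0.56$. So Eq.~(\ref{eq:goalc}) holds again.

\section{Proof of Lemma~\ref{lem:start}}\label{app:start}
We first collect some facts that are also used in Appendix~\ref{app:prefix}. At every ON time $v$, the mean age after the decision of Alg.~\ref{alg:frac} is at least $\min(v,0.56)$. Indeed, the mean grows at unit rate between downloads, and a positive mass that left it below $0.56$ would not be minimal, by Lemma~\ref{lem:safe}(b).

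By a \textit{short run} we mean the run of Alg.~\ref{alg:frac} up to an ON time $t>0.61$, with the last mass $q_t$ possibly reduced, such that the total mass $P$ is at most one. Sums below are over the ON times $u\in(0.61,t]$. In a short run, each $q_u$ is taken from the mass that has never been reset, whose age at time $u$ is $u$. At time $t$, there is thus mass $q_u$ at age $t-u$ for each $u$, and mass $1-P$ at age $t$. The mean $A$ and the cost $F$ at time $t$ are
\begin{equation}\label{eq:AF}
A=t-\sum uq_u,\qquad F=t^2+\sum q_u\bigl(1-2u(t-u)\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:id}
t(F-t^2)=t-A+\sum q_u(t-u)(1-2ut).
\end{equation}
The lower bound on the mean gives
\begin{equation}\label{eq:cum}
\sum_{u\le v}uq_u\le v-0.56\qquad\text{for all }v\ge0.61 .
\end{equation}
By summation by parts, every nonnegative nonincreasing function $w$ on $[0.61,t]$ then satisfies
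\begin{equation}\label{eq:abel}
\sum uq_u\,w(u)\le0.05\,w(0.61)+\int_{0.61}^tw(u)\,du .
\end{equation}

Now suppose that the lemma fails, and let $t$ be the first ON time at which it does. The mean age never exceeds the elapsed time, so the choice $q_t=0$ would give $F\le\rho t^2$. Hence $t>0.61$, and we can strictly reduce $q_t$ to obtain a short run with $F=\rho t^2$. By the minimality of $q_t$, the distribution $M$ at the end of this run is not safe. Put $H(t)=t-\eps t^3$. By Eq.~(\ref{eq:id}), the mean of $M$ is
\begin{equation}\label{eq:mean}
A=H(t)+\sum q_u(t-u)(1-2ut).
\end{equation}
The function $H$ is concave, increases on $[0,0.88]$, and has maximum $2/(3\sqrt{3\eps})<0.588$.

Let $t_1=1/1.22$. If $t\ge t_1$, no term of the sum in Eq.~(\ref{eq:mean}) is positive, so $A\le H(t)$. If $t<t_1$, put $\Delta=t_1-t$. Only terms with $u<1/(2t)$ can be positive, and each of them is at most
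\[
uq_u\Bigl(\frac t{0.61}-1\Bigr)(1-1.22t)=2\Delta(t-0.61)\,uq_u .
\]
By Eq.~(\ref{eq:cum}) and the inequality of arithmetic and geometric means, the sum is at most
\[
2\Delta(t-0.61)\Bigl(\frac1{2t}-0.56\Bigr)=2\Delta\Bigl(0.8416-0.56t-\frac{0.305}t\Bigr)\le2\Delta\bigl(0.8416-2\sqrt{0.1708}\bigr)\le0.031\Delta .
\]
Since $H'(t_1)>0.134$, we obtain
\begin{equation}\label{eq:early}
A\le H(t)+0.031\Delta\le H(t_1)-0.1\Delta\qquad\text{if }t<t_1 .
\end{equation}
In all cases $A<0.588<\alpha$. If $t\le0.7$, then $A\le H(0.7)+0.031\cdot0.21<0.56$, and $M$ would be safe. So $t>0.7$, and also $A>0.56$. Take $z\in[1.3,1.64]$ and $r=r_A(z)$ from Lemma~\ref{lem:safe}(c), so that
\begin{equation}\label{eq:viol}
zr+M(r)>\alpha .
\end{equation}
We derive a contradiction in each of two cases.

\textit{Case 1: $r\ge P$.} The oldest mass $1-r$ has age $t$, so $M(r)=A-(1-r)t$. Thus Eq.~(\ref{eq:viol}) reads $\Gamma(t,A)>\alpha$, where
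\[
\Gamma(v,B)=(z+v)\,r_B(z)+B-v .
\]
The function $\Gamma$ increases in $B$. By the definition of $\eps$ in Eq.~(\ref{eq:rho}), every $v\ge0.7$ satisfies
\begin{equation}\label{eq:key}
\Gamma\bigl(v,H(v)\bigr)-\alpha=2vz(v+z)\bigl(1-\eps f(v,z)\bigr)\le0 .
\end{equation}
If $t\ge t_1$, this is already a contradiction, because $A\le H(t)$. Let $t<t_1$. From $\Gamma(t,A)>\alpha>A$ we get $1-r<z/(z+t)<z/2$. By Eq.~(\ref{eq:early}),
\begin{align*}
\Gamma\bigl(t_1,H(t_1)\bigr)-\Gamma(t,A)&=\bigl(H(t_1)-A\bigr)\bigl(1+2z(z+t_1)\bigr)-\Delta(1-r)\\
&\ge\Delta z\bigl[0.1(1/z+2z+2t_1)-0.5\bigr]>0,
\end{align*}
since $1/z+2z+2t_1>5$ for $z\ge1.3$. This contradicts Eq.~(\ref{eq:key}) at $v=t_1$.

\textit{Case 2: $r<P$.} Here $M(r)\le M(P)=\sum q_u(t-u)$. We claim that
\begin{equation}\label{eq:line}
zr_A(z)\le5A-2.372\qquad\text{for }0.56\le A\le\alpha .
\end{equation}
Both sides are affine in $A$. At $A=\alpha$, the claim follows from Eq.~(\ref{eq:rbound}) and $\alpha>0.593$. At $A=0.56$, the left side is at most $1.12z^2-0.4293z(1+z^2)$. This cubic is concave on $[1.3,1.64]$. At $z=1.52$, its value is below $0.4275$ and its derivative has absolute value below $0.0001$. It is therefore below $0.428=5\cdot0.56-2.372$ on the interval, proving Eq.~(\ref{eq:line}).

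Eqs.~(\ref{eq:viol}) and (\ref{eq:line}) give $A+M(P)/5>(\alpha+2.372)/5>0.593$. By Eq.~(\ref{eq:mean}), this means
\begin{equation}\label{eq:contra}
H(t)+\sum uq_u\,w(u)>0.593,\qquad\text{where }w(u)=2(t-u)\Bigl(\frac{0.6}u-t\Bigr).
\end{equation}
If $t\ge0.6/0.61$, no term of the sum is positive, which contradicts $H(t)<0.588$. Otherwise $0.7<t<0.984$. Let $v=\min(t,0.6/t)>0.61$. On $[0.61,v]$, the function $w$ is nonnegative, decreasing, and convex, with $w(v)=0$. On $[v,t]$, it is nonpositive. Apply Eq.~(\ref{eq:abel}) to $w_+$, and bound the integral by the area under the chord. The sum in Eq.~(\ref{eq:contra}) is then at most $w(0.61)(v-0.51)/2$. So the left side of Eq.~(\ref{eq:contra}) is at most
\[
\psi(t)=t-0.4293t^3+(t-0.61)(0.984-t)\Bigl(\frac{0.6}t-0.51\Bigr).
\]
On $[0.7,0.984]$, we have $\psi''(t)=1.02-2.5758t-0.720288/t^3<-1$. Also, $\psi(0.86)<0.59276$ and $|\psi'(0.86)|<0.002$. Hence $\psi(t)<0.59276+0.002^2/2<0.593$, contradicting Eq.~(\ref{eq:contra}).

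\section{Proof of Lemma~\ref{lem:prefix}}\label{app:prefix}
We use the short runs of Appendix~\ref{app:start}. For a short run ending at $t\le1$, Eq.~(\ref{eq:abel}) with $w(u)=1/u$ gives $P\le\ln(1/0.56)<0.58$. It follows that
\begin{equation}\label{eq:P1}
P(t)<0.58\qquad\text{at every ON time }t\le1 .
\end{equation}
Indeed, if the total mass first exceeded one at such a time, reducing the last mass would give a short run with $P=1$.

Next, consider a short run ending at $t>1$ whose earlier ON times are all below one. Taking $w(u)=1/u$ for $u\le1$ and $w(u)=1/t$ for $u>1$ gives
\begin{equation}\label{eq:P2}
P\le1.58-1/t .
\end{equation}

We prove the first claim by induction over the ON times. Let the gap ending at $t$ start at $b$, and let $y=t-b$.
\begin{enumerate}
\item Let $t\le1$. By Eqs.~(\ref{eq:CF}) and (\ref{eq:P1}) and Lemma~\ref{lem:start}, $C(t)\le\rho t^2+(0.812+\eps)h\le\rho t^2+1.6h$.

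\item Let $b\ge1$. The distribution at time $b$ is safe. We have $g^2q_t\le\frac53y$: for $y\le1.6$ this follows from Lemma~\ref{lem:mass}(a), Eq.~(\ref{eq:elem}), and $y\ge h$, and for $y>1.6$ it follows from $g^2\le2.4$. The charge of the gap is therefore at most $(2\alpha+\frac53)y+\rho y^2\le\rho(t^2-b^2)$. The induction hypothesis completes this case.

\item Let $b<1<t$. By Eq.~(\ref{eq:CF}) and $0<h\le1$, it suffices to prove the two inequalities
\begin{equation}\label{eq:two}
F(t)\le\rho t^2,\qquad D:=F(t)-t^2+1.4P(t)-\eps t(t-1)\le1.6 ,
\end{equation}
because $C(t)-\rho t^2=(1-h)(F(t)-\rho t^2)+hD$.

Suppose that $P(t)\le1$. The first inequality is Lemma~\ref{lem:start}. Eq.~(\ref{eq:id}) gives $F(t)-t^2\le1-0.56/t$. By Eq.~(\ref{eq:P2}) and $1/t\ge4/3-4t/9$,
\[
D\le3.212-\frac{1.96}t-\eps t(t-1)\le0.599+\frac{(0.872+\eps)^2}{4\eps}<1.59 .
\]

Suppose that $P(t)>1$. By Eq.~(\ref{eq:P1}), reducing $q_t$ gives a short run with $P=1$, so Eq.~(\ref{eq:P2}) implies $t>1.7$. Then $2u(t-u)>1$ for all $u\in[0.61,1]$. Apply Eq.~(\ref{eq:AF}) to the run with $q_t$ replaced by zero, and then add $q_t$. This gives $F(t)-t^2\le q_t\le1<\eps t^2$, which is the first inequality. All the mass has been reset at least once by time $t$, so every age is at most $t-0.61$. The mean is at least $0.56$, and therefore $1-q_t\ge0.56/(t-0.61)$. Using $P(t)\le0.58+q_t$ and $1/x\ge2-x$, we obtain
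\[
D\le3.212-\frac{1.344}{t-0.61}-\eps t(t-1)\le-0.295+\frac{(1.344+\eps)^2}{4\eps}<1.54 .
\]
\end{enumerate}

It remains to prove $C(X)\le\rho X^2$. Let the final gap start at time $t$, possibly $t=0$, with mean age $A\le t$, and let $y=X-t\ge h$. Its charge is at most
\[
2Ay+\rho y^2=\rho(X^2-t^2)-2y(\rho t-A)\le\rho(X^2-t^2)-2h(\rho t-A).
\]
So it suffices to show $C(t)-\rho t^2\le2h(\rho t-A)$. If $t\ge1$, this follows from the first claim, since $2(\rho-\alpha)>1.6$. If $t<1$, put $m=t-A=\sum uq_u$. Then $m\le(t-0.56)_+\le0.44t$, and hence $1.4P(t)\le2.5m\le2m+\eps t$. Lemma~\ref{lem:start} and Eq.~(\ref{eq:CF}) now give
\[
C(t)-\rho t^2\le h(2m+2\eps t)=2h(\rho t-A),
\]
as required.

\end{document}
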